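# MIXED-INTEGER OPTIMAL CONTROL OF HIGHER-INDEX DAEs WITH DISSIPATIVE JUMPS: EXACT RELAXATION AND SHARP BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems in which an integer control selects the constraints of a nonlinear differential-algebraic equation (DAE) of arbitrary index, so that the state jumps at switches. We assume that the states stay bounded, the jumps dissipate an energy, the constraint manifolds intersect cleanly, and all infinite products of the linearized jump maps at a common point converge. We determine the closure of the integer trajectories and obtain a relaxation that is exact when state and terminal constraints may be violated arbitrarily little. Every relaxed trajectory is approximated to order 1/N, in L¹ and at the final time, with N switches. This order is sharp. For homogeneous linear DAEs the convergence condition is necessary and sufficient for our relaxation theorem. Without it, no algorithm produces convergent lower bounds, even for linear problems of index two with three modes and nonexpansive jumps.

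**Key words.** mixed-integer optimal control, switched DAE, higher index, outer convexification, products of projections

## 1. Introduction

Closing a clutch, locking a joint or closing a switch between two capacitors adds an algebraic constraint to a dynamic process. The current state usually violates the new constraint and has to jump. If such decisions are to be optimized, one obtains a *mixed-integer optimal control problem* (MIOCP) for a DAE of index at least two.

For ordinary differential equations (ODEs), MIOCPs are commonly solved by outer convexification and rounding. The convexified problem gives the best lower bound that is stable under small constraint violations, and rounding on N intervals approaches it to order 1/N, see Sager, Bock and Diehl [17]. There are extensions to evolution equations [9] and to mode-dependent constraints that are satisfied approximately and cause no jumps [11]. Gerdts and Sager [7] treated index one by eliminating the algebraic variables. At the end of their Section 4 they ask whether the convexified problem can be kept in DAE form, and what happens beyond index one. These two questions are our subject.

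The obstacle can be seen in the time transformation of [6, 7]. There every interval of a major grid is divided into minor intervals, one for each mode, and a mode is removed by shrinking its interval to a point. For higher index this does not remove the mode, since it still projects the state. A control may insert arbitrarily many noncommuting nonlinear projections in arbitrarily little time, and Gronwall's lemma no longer bounds their effect.

Solutions of switched DAEs with jumps are developed in [18, 13, 3]. Closest to our results are the averaging theorems of Iannelli, Pedicini, Trenn and Vasca [10] and of Mostacciuolo, Trenn and Vasca [15]. They identify the limit of a linear DAE under fast periodic switching, assuming commutativity or weaker conditions on the consistency projectors. A lower bound for an MIOCP has to account for all switching signals.

We build on the theory of products of finitely many fixed matrices in arbitrary order, due to Elsner and Friedland [5], Vladimirov, Elsner and Beyn [20] and Vladimirov [19], see also Meshulam [14]. Alternating projections onto two manifolds are analyzed in [12, 1, 2]. We need estimates for nonlinear projections in arbitrary order, interleaved with flows, and for their derivatives and adjoints.

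Section 2 states the problem and Assumption 2.2, which collects the four hypotheses named in the abstract. Section 3 proves the estimates. Under this assumption we then obtain two main results.

- Any integer control, however often it switches, can be sorted into O(N) arcs while its trajectory changes by at most C/N, uniformly in time (Theorem 4.2).
- The limits of integer trajectories are exactly the solutions of an explicit relaxed system (Theorem 5.2). For Hessenberg systems of index two with convex velocity sets, its continuous part is the DAE (5.2). The vector fields are convexified there, but the constraint forces carry no weights.

To our knowledge these are the first such results for arbitrary switching with jumps, even for linear DAEs. Section 6 shows that the order is sharp, proves necessity in the homogeneous linear case, and shows that convergent lower bounds cannot be computed for general DAEs of index two.

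The objective and the constraints depend on the state only. We do not approximate algebraic variables or their Dirac impulses, and continuous controls do not move the constraint manifolds. Throughout, $|\cdot|$ is the Euclidean norm, and the *length* of a sequence is $\sum_k|x_k-x_{k-1}|$. The letter $C$ denotes constants that depend on the data and on the compact sets and bounds named in a statement, but never on the number of switches. We do not compute them.

## 2. Switched constraints and reinitialization

Let $X\subseteq\mathbb R^n$ be open, let $\mathcal U\subset\mathbb R^{n_u}$ be nonempty and compact, and let $\mathcal V=\{1,\dots,m\}$. Each mode $i\in\mathcal V$ is described by two maps.

The *reinitialization* $\Pi_i:X\to X$ is of class $C^2$ and satisfies $\Pi_i\circ\Pi_i=\Pi_i$. Its image $M_i$ is the manifold of consistent states, hidden constraints included. It is closed in $X$. For $p\in M_i$ the matrix $P_i(p):=\Pi_i'(p)$ is a projector onto the tangent space of $M_i$.

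The *reduced vector field* $F_i:X\times\mathcal U\to\mathbb R^n$ is continuous together with $\partial_xF_i$, and is tangent to $M_i$. This description does not restrict the index.

An *arc* consists of a mode $i$, a duration $\tau\ge0$ and a measurable control $u:[0,\tau]\to\mathcal U$. It acts on a state by applying $\Pi_i$ and then following $\dot x=F_i(x,u)$ for the time $\tau$. A *schedule* $W$ is a finite sequence of arcs. We write $|W|$ for its total duration and $W(z)$ for the state it reaches from $z$. An *integer control* is a schedule of duration $T$ whose arcs all have positive duration. Its mode at time $t$ is $v(t)$. Both $v$ and the trajectory are taken to be right-continuous.

**PROBLEM 2.1 (MIOCP).** *Let $T>0$, let $\varphi,s:X\to\mathbb R$ and $\psi:X\to\mathbb R^{n_\psi}$ be locally Lipschitz, and let $x_0\in X$ satisfy $s(x_0)\le0$. Minimize $\varphi(x(T))$ over the trajectories of integer controls with $x(0^-)=x_0$, subject to*
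$$s(x(t))\le0\quad\text{in }[0,T],\qquad \psi(x(T))=0 .$$

Several state constraints are covered by taking their maximum. Put
$$\mathcal A(p):=\{i\mid p\in M_i\},\qquad M_S:=\bigcap_{i\in S}M_i .$$
For projectors $P_i$ and a nonempty index set $S$ put
$$\mathcal T_S:=\bigcap_{i\in S}\operatorname{im}P_i,\qquad \mathcal N_S:=\sum_{i\in S}\ker P_i .$$
We write $\mathcal T_S(p)$ and $\mathcal N_S(p)$ if $P_i=P_i(p)$.

A finite family of projectors has *finite length* if there is a $C$ such that every path $\xi_k=P_{i_k}\xi_{k-1}$ has length at most $C|\xi_0|$. Following [19], we call it *CP* if both the family and the family of its transposes have finite length. This is equivalent to the convergence of all left-infinite and all right-infinite products [20, 19]. Finitely many projectors that are orthogonal for a common inner product are CP [19, Section 3]. In particular, commuting projectors are CP.

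**ASSUMPTION 2.2.**

- **(A1)** *For each compact $K\subset X$, all schedules of duration at most $T$ can be executed from all points of $K$, and the visited states lie in a compact subset of $X$.*
- **(A2)** *There is a locally Lipschitz $H:X\to\mathbb R$ with $H(\Pi_ix)<H(x)$ whenever $x\notin M_i$.*
- **(A3)** *Each nonempty $M_S$ is a $C^1$ submanifold with tangent spaces $\mathcal T_S(p)$.*
- **(A4)** *For each $p$, the family $\{P_i(p)\mid i\in\mathcal A(p)\}$ is CP.*

For index one, after elimination of the algebraic variables, we have $\Pi_i=\mathrm{id}$, and (A2)–(A4) are trivial.

**Example 2.3.**

(a) *Linear DAEs of any index.* Consider $E_v\dot x=A_vx$ with regular pairs $(E_i,A_i)$. The impulse-free part of the distributional solution has the above form, with the consistency projectors $\Pi_i=P_i$ and linear fields $F_i(x)=D_ix$, see [18]. Assumption 2.2 holds if the $P_i$ are CP, see the proof of Theorem 6.3.

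(b) *Nonlinear circuits with ideal switches.* Consider
$$\dot x=f_v(x,u)+B_vy,\qquad 0=B_v^\top\nabla H(x).$$
Let $H$ be smooth and strongly convex on $\mathbb R^n$, let the constant matrices $B_i$ have full column rank, and let the $f_i$ be smooth with $\nabla H^\top f_i\le C(1+|H|)$. Conservation of charge and flux makes $\Pi_ix$ the minimizer of $H$ on $x+\operatorname{im}B_i$. This gives (A2), and (A1) follows because $\dot H=\nabla H^\top f_i$ along arcs. The diffeomorphism $\nabla H$ maps all $M_i$ to linear subspaces, which gives (A3). The $P_i(p)$ are orthogonal for the inner product defined by $H''(p)$, which gives (A4). No condition on the relative position of the $B_i$ is needed.

(c) *Multibody systems with clutches and brakes.* Consider, with smooth data,
$$\dot q=\nu,\qquad \mathsf M(q)\dot\nu=f_v(q,\nu,u)+G_v(q)^\top y,\qquad 0=G_v(q)\nu .$$
Let $\mathsf M$ be positive definite, each $G_i$ of full row rank, and each stacked matrix $(G_i)_{i\in S}$ of constant rank. A plastic impact keeps $q$ and projects $\nu$ onto $\ker G_i(q)$, orthogonally for $\mathsf M(q)$. The kinetic energy satisfies (A2).

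Each $M_S$ is a vector bundle over the positions. Given $p=(q,\nu)$, choose a subspace $Z$ tangent to $M_{\mathcal A(p)}$ and complementary to the velocity directions. For $S\subseteq\mathcal A(p)$ the tangent space of $M_S$ is $Z\oplus\bigcap_{i\in S}\ker G_i(q)$, so (A3) holds. Each $P_i(p)$ fixes $Z$ and acts on the velocity directions as an $\mathsf M(q)$-orthogonal projector, so (A4) holds. Only (A1) has to be checked for the given forces. ∎

Assumption 2.2 is in force in Sections 3–5.

## 3. Bounded variation and stability

A finite sequence of indices from $S$ is *complete* if it contains all of them. Every finite sequence splits into consecutive minimal complete *blocks* and an incomplete remainder. A block without its last index uses a proper subset of $S$.

The first lemma is essentially known [5, 20, 19]. We include a proof of the form that we need.

**LEMMA 3.1.** *Let the projectors $P_i$ have finite length. Then $\mathcal T_S+\mathcal N_S=\mathbb R^n$ for all $S$, and there is a norm with*
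$$\|P_i\xi\|_*\le\|\xi\|_*-|\xi-P_i\xi| .\tag{3.1}$$
*The family is CP if and only if $\mathcal T_S\cap\mathcal N_S=\{0\}$ for all $S$. In that case the projector $P_S$ onto $\mathcal T_S$ along $\mathcal N_S$ satisfies $P_SP_i=P_iP_S=P_S$ for $i\in S$, and the following hold.*

*(a) There is $\theta<1$ such that $\|Q-P_S\|\le C\theta^R$ for each product $Q$ over $S$ that consists of $R$ complete pieces.*

*(b) If $\xi_k=P_{i_k}\xi_{k-1}+a_k+b_k$ with $P_{i_k}b_k=0$, then*
$$|\xi_k-P_{i_k}\cdots P_{i_1}\xi_0|\le C\Big(\sum_{j\le k}|a_j|+\max_{j\le k}|b_j|\Big).$$

*Proof.* A path that cycles through $S$ converges to a point of $\mathcal T_S$, and its increments lie in $\mathcal N_S$. Hence $\mathcal T_S+\mathcal N_S=\mathbb R^n$. The supremum $L(\xi)$ of the lengths of paths from $\xi$ is a seminorm with $L(P_i\xi)+|\xi-P_i\xi|\le L(\xi)$. Thus $\|\xi\|_*:=|\xi|+2L(\xi)$ satisfies (3.1).

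If the transposes have finite length, the first argument gives $\mathcal N_S^\perp+\mathcal T_S^\perp=\mathbb R^n$, that is, $\mathcal T_S\cap\mathcal N_S=\{0\}$.

Conversely, let all these intersections be trivial. The identities for $P_S$ follow from the definitions. The space $\mathcal N_S$ is invariant under $P_i$ for $i\in S$, and $\max_{i\in S}\operatorname{dist}(\xi,\operatorname{im}P_i)$ is a norm on it. A complete path from $\xi$ has at least this length. By (3.1), each complete product contracts $\mathcal N_S$ by a fixed factor $\theta<1$. This proves (a).

We show by induction on $|S|$ that the transposes have finite length. After $R$ blocks, a transposed path is within $C\theta^R|\lambda_0|$ of the common fixed point $P_S^\top\lambda_0$. By the induction hypothesis, the next block or the remainder has length at most $C\theta^R|\lambda_0|$. Now sum over $R$.

For (b), take a unit vector $\lambda$ and put $\lambda_j=(P_{i_k}\cdots P_{i_{j+1}})^\top\lambda$. The scalar product of $\lambda$ with the difference to be estimated is
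$$\sum_j\lambda_j^\top a_j+\sum_j(\lambda_j-\lambda_{j-1})^\top b_j ,$$
and $(\lambda_j)$ has bounded length. ∎

Put $\rho_S(x):=\max_{i\in S}|x-\Pi_ix|$.

**LEMMA 3.2.** *For each compact $K\subset X$ there are $\delta,C>0$ such that:*

*(a) If $x\in K$ and $\rho_S(x)\le\delta$, then $\operatorname{dist}(x,M_S)\le C\rho_S(x)$.*

*(b) If $p\in M_S\cap K$, then $\|P_S(p)\|\le C$, and for all $\xi$*
$$\operatorname{dist}(\xi,\mathcal T_S(p))\le C\max_{i\in S}|\xi-P_i(p)\xi|,\qquad
\operatorname{dist}(\xi,\mathcal N_S(p)^\perp)\le C\max_{i\in S}|\xi-P_i(p)^\top\xi| .$$

*Proof.* If (a) fails, there are $x_j\to p\in M_S$ with nearest points $p_j\in M_S$, $p_j\ne x_j$, such that $\rho_S(x_j)=o(|x_j-p_j|)$. A limit $\xi$ of the unit vectors $(x_j-p_j)/|x_j-p_j|$ is orthogonal to $\mathcal T_S(p)$ by (A3). But
$$x_j-\Pi_ix_j=(I-P_i(p))(x_j-p_j)+o(|x_j-p_j|)$$
gives $\xi\in\mathcal T_S(p)$, a contradiction.

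The two spaces in (b) are the kernels of the stacked matrices $(I-P_i(p))_{i\in S}$ and $(I-P_i(p)^\top)_{i\in S}$. They have the same dimension by Lemma 3.1, and it is locally constant on $M_S$ by (A3). Hence the kernels and the smallest nonzero singular values are continuous in $p$. Compactness gives (b). ∎

A *chain* is a finite sequence $x_k=\Pi_{i_k}(x_{k-1})+e_k$. Its *perturbation* is $\sum_k|e_k|$. We state the next lemma for general maps, because we shall also apply it to tangent and adjoint variables.

**LEMMA 3.3.** *Let finitely many idempotent $C^1$ maps $\Pi_i$ of an open set have a common fixed point $p_0$. Suppose that the $P_i=\Pi_i'(p_0)$ are CP and that $\operatorname{dist}(x,M_S)\le C\rho_S(x)$ near $p_0$ for all $S$. Then there are $r,C>0$ such that every chain with indices in $S$, perturbation $\varepsilon$ and $|x_0-p_0|+\varepsilon\le r$ has length*
$$\ell\le C(\rho_S(x_0)+\varepsilon).\tag{3.2}$$

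*Proof.* We first prove (3.2) for chains that stay in a sufficiently small ball $B$ around $p_0$. We use induction on $|S|$, starting from the empty chain.

Fix an integer $R$, to be chosen below. Split the chain into groups of $R$ blocks and a last, shorter group. Consider one group, renumbered to start at $x_0$, with length $\ell$, perturbation $\varepsilon$ and $\rho=\rho_S(x_0)$. The induction hypothesis applies to the remainder and to each block without its last step. A single step has length at most $\rho_S(x_{k-1})+|e_k|$, and $\rho_S$ is Lipschitz near $p_0$. Therefore
$$\ell\le C_R(\rho+\varepsilon).\tag{3.3}$$
Shrinking $B$ does not increase $C_R$.

Let $p\in M_S$ be nearest to $x_0$ and put $\xi_k=x_k-p$. Then $|\xi_0|\le C\rho$ and $|\xi_k|\le C_R(\rho+\varepsilon)$. Given $\eta\in(0,1)$, choose $B$ so small that
$$|\Pi_iz-\Pi_iz'-P_i(z-z')|\le\eta|z-z'|\tag{3.4}$$
on a ball that contains $B$, all $\Pi_i(B)$ and all such points $p$. With $\zeta_k=\Pi_{i_k}x_{k-1}$ we have
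$$\xi_k=P_{i_k}\xi_{k-1}+a_k+b_k,\qquad a_k=P_{i_k}(\zeta_k-x_{k-1})+e_k,\qquad b_k=(I-P_{i_k})(\zeta_k-p).$$
Applying (3.4) to the pairs $(\zeta_k,x_{k-1})$ and $(\zeta_k,p)$ gives
$$|a_k|\le\eta|\zeta_k-x_{k-1}|+|e_k|,\qquad |b_k|\le\eta|\zeta_k-p| .$$
At the last index $k$ of a full group, Lemma 3.1 and (3.3) yield
$$|\xi_k-P_S\xi_0|\le(C\theta^R+C_R\eta)\rho+C_R\varepsilon,$$
where $C$ is independent of $R$ and $\eta$. Moreover $\rho_S(x_k)\le C|\xi_k-P_S\xi_0|+\eta|\xi_k|$ by (3.4). Choosing first $R$ and then $\eta$, we obtain
$$\rho_S(x_k)\le\tfrac12\rho+C\varepsilon .$$
Summing this recursion and (3.3) over the groups completes the induction.

Finally, let $|x_0-p_0|+\varepsilon\le r$. If $x_0,\dots,x_{k-1}\in B$, then (3.2) gives $|x_{k-1}-p_0|\le Cr$, and hence $|x_k-p_0|\le C'r$. For small $r$ the chain never leaves $B$. ∎

**PROPOSITION 3.4.** *Let $K\subset X$ be compact and $\Lambda>0$.*

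*(a) Every chain in $K$ with perturbation at most $\Lambda$ has length at most $C$.*

*(b) Let the sequence $p_k\in M_{i_k}\cap K$ have length at most $\Lambda$. Then $\xi_k=P_{i_k}(p_k)\xi_{k-1}$ has length at most $C|\xi_0|$. The same holds for the transposed matrices.*

*(c) Let $|W|\le T$. The trajectories of $W$ from $K$ have variation at most $C$, all jumps included, and $W$ is Lipschitz on $K$ with constant $C$. If $W^0$ is obtained by setting all durations to zero, then $|W(z)-W^0(z)|\le C|W|$ on $K$.*

*Proof.* (a) By Lemma 3.3, each $p\in K$ has an $r_p>0$ with the following property. A chain with indices in $\mathcal A(p)$ that starts within $r_p$ of $p$ and has perturbation at most $r_p$ has length at most 1, and its points satisfy $|x-\Pi_jx|\ge r_p$ for all $j\notin\mathcal A(p)$. Cover $K$ by finitely many of the balls $B(p,r_p)$, and let $\delta$ be the smallest radius.

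Call a step *large* if $|\Pi_{i_k}x_{k-1}-x_{k-1}|\ge\delta$. By (A2) and compactness, the jump in a large step lowers $H$ by a fixed positive amount. The perturbations raise $H$ by at most $C\Lambda$ in total. So the number of large steps is bounded.

Remove these steps and at most $\Lambda/\delta$ further ones, so that each remaining run has perturbation at most $\delta$. A run starting in $B(p,r_p)$ uses only indices from $\mathcal A(p)$, since the first other index would give a large step. Its length is thus at most 1. Each removed step has length at most $\operatorname{diam}K$.

(b) The maps
$$\hat\Pi_i(z,\xi):=\big(\Pi_iz,\;P_i(\Pi_iz)\xi\big)$$
are idempotent and of class $C^1$. For $i\in\mathcal A(p)$, their derivatives at $(p,0)$ are $P_i(p)\oplus P_i(p)$, and these are CP. The common fixed points for $i\in S$ are the pairs $(q,\xi)$ with $q\in M_S$ and $\xi\in\mathcal T_S(q)$.

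We check the distance condition of Lemma 3.3. Let $\hat\rho_S$ be defined like $\rho_S$ for the maps $\hat\Pi_i$. For $(z,\xi)$ near $(p,0)$, Lemma 3.2(a) gives $q\in M_S$ with $|z-q|\le C\hat\rho_S(z,\xi)$. Since $\Pi_i'$ is locally Lipschitz, $|\xi-P_i(q)\xi|\le C\hat\rho_S(z,\xi)$ for $i\in S$. Lemma 3.2(b) then gives the condition.

The pairs $(p_{k+1},\xi_k)$, with the last $p_k$ repeated, form a chain for the $\hat\Pi_i$. Its perturbation is the length of $(p_k)$. By Lemma 3.3 and a finite covering there is $\delta>0$ such that this chain has length at most 1 whenever $|\xi_0|=\delta$ and $(p_k)$ has length at most $\delta$. Here we use that a small ball around $p$ meets only the $M_i$ with $i\in\mathcal A(p)$. By linearity, $(\xi_k)$ then has length at most $|\xi_0|/\delta$ for every $\xi_0$. A general sequence splits into at most $\Lambda/\delta+1$ such pieces.

For the transposes, use $P_i(\Pi_iz)^\top$ in the definition of $\hat\Pi_i$, and replace $\mathcal T_S(q)$ by $\mathcal N_S(q)^\perp$.

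(c) Let $z$ lie in a compact neighborhood of $K$. By (A1), the states $x_k$ at the ends of the arcs form a chain in a fixed compact set, with $|e_k|\le C\tau_k$. Part (a) bounds the variation, and with it the length of $p_k=\Pi_{i_k}x_{k-1}$.

The derivative $W'(z)$ is the ordered product of matrices $P_{i_k}(p_k)+\Delta_k$ with
$$\|\Delta_k\|\le C(\tau_k+|x_{k-1}-p_k|).$$
By (b), all products of consecutive $P_{i_k}(p_k)$ have norm at most some $C_0\ge1$. Expanding the product gives $\|W'(z)\|\le C_0\exp(C_0\sum_k\|\Delta_k\|)\le C$. This proves the Lipschitz bound for nearby points, and (A1) proves it for the others.

For the last claim, set the durations to zero one at a time. Each change moves one state by at most $C\tau_k$. The rest of the schedule is uniformly Lipschitz on the compact set provided by (A1). ∎

## 4. Rounding with few switches

Near $M_S$, the order of the modes in $S$ has no first-order effect in the directions tangent to $M_S$.

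**LEMMA 4.1.** *Let $K\subset X$ be compact, $p\in M_S\cap K$, and $r$ sufficiently small. Let $W$ use only modes from $S$. Suppose that $z$ and all states visited from $z$ are within $r$ of $p$, and that $|W|$ plus the total size of the jumps is at most $r$. Then*
$$\Big|P_S(p)\Big(W(z)-z-\int_0^{|W|}F_{v(t)}(p,u(t))\,dt\Big)\Big|\le Cr^2 .$$

*Proof.* Replacing $x(t)$ by $p$ in the vector fields costs $Cr|W|$. For a jump from $a$ to $\Pi_ia$, the identity $\Pi_i(\Pi_ia)=\Pi_ia$ and the mean value theorem give $|P_i(p)(\Pi_ia-a)|\le Cr|\Pi_ia-a|$. Now use $P_S=P_SP_i$ and sum. ∎

Let $x$ be the trajectory of an integer control. We choose a major grid that is equidistant in time plus variation:
$$\sigma(t):=t+\operatorname{Var}(x;[0,t]),\qquad t_k:=\min\{t\mid\sigma(t)\ge k\sigma(T)/N\},\quad k=0,\dots,N.\tag{4.1}$$
On each nonempty interval $[t_{k-1},t_k)$ we *sort* the control. All pieces with the same mode are joined into one arc, together with their continuous controls. The mode $v(t_{k-1})$ comes first, and the other modes used on the interval follow in any order. Unused modes are omitted. The result is an integer control with at most $mN$ arcs.

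**THEOREM 4.2.** *Under Assumption 2.2 there is a $C$ such that, for every integer control and every $N\ge1$, the trajectory $\tilde x$ of the sorted control satisfies*
$$\sup_{0\le t\le T}|\tilde x(t)-x(t)|\le C/N .$$

Sorting may cause an error of order $1/N$ on each of the $N$ intervals, so stability alone does not prove this. The next proposition shows that these errors do not accumulate.

**PROPOSITION 4.3.** *Let $K\subset X$ be compact, $c\ge1$ and $0<h\le1$. Let $z_0,\dots,z_L\in K$. For $k=1,\dots,L$ let $p_k\in M_{S_k}\cap K$, and let $W_k$ consist of exactly one arc for each mode in $S_k\neq\emptyset$. Put*
$$\ell_k:=h+|W_k|+|z_{k-1}-p_k|+|z_k-p_k|,\qquad r_k:=W_k(z_{k-1})-z_k .$$
*Suppose that*
$$\sum_k|W_k|\le T,\qquad\sum_k\ell_k\le c,\qquad |r_k|\le ch,\qquad |P_{S_k}(p_k)r_k|\le ch^2 .$$
*Then $|W_k\circ\dots\circ W_1(z_0)-z_k|\le Ch$ for all $k$, where $C$ depends only on the data, $K$ and $c$.*

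*Proof.* By (A1) we may assume that $h$ is small. Let $Q_k$ be the product of the $P_i(p_k)$, $i\in S_k$, in the order of $W_k$, and put $\Phi_{kj}=Q_k\cdots Q_{j+1}$. The sequence $(p_k)$ has length at most $c$, so $\|\Phi_{kj}\|\le C$ by Proposition 3.4(b). We first show that
$$\Big|\sum_{j=a+1}^k\Phi_{kj}r_j\Big|\le C_1h\qquad\text{for all }a<k.\tag{4.2}$$

Take a unit vector $\lambda$ and put $\lambda_j=\Phi_{kj}^\top\lambda$. Let $\omega_j$ be the length of the path from $\lambda_j$ to $\lambda_{j-1}=Q_j^\top\lambda_j$, resolved into single projections. Proposition 3.4(b) gives $\sum_j\omega_j\le C$. This path visits $\operatorname{im}P_i(p_j)^\top$ for every $i\in S_j$. Hence, by Lemma 3.2(b),
$$\operatorname{dist}(\lambda_j,\mathcal N_{S_j}(p_j)^\perp)\le C\omega_j .$$
The vector $r_j$ is within $ch^2$ of an element of $\mathcal N_{S_j}(p_j)$ of norm at most $2ch$. Therefore $|\lambda_j^\top r_j|\le Ch\omega_j+Ch^2$. Since $Lh\le c$, summation gives (4.2).

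Each $W_k$ has at most $m$ arcs, and its reinitializations fix $p_k$. On a compact neighborhood of $K$ we thus have $\|W_k'(z)-Q_k\|\le C(|z-p_k|+|W_k|)$. For small $d$ it follows that
$$|W_k(z_{k-1}+d)-z_k-Q_kd-r_k|\le C(\ell_k+|d|)|d| .\tag{4.3}$$

Consider a run of indices $a<k\le b$ with $\sum\ell_k\le\varepsilon$, and put $d_k=W_k\circ\dots\circ W_{a+1}(z_a)-z_k$ and $d_a=0$. Suppose that $|d_j|\le2C_1h$ for $a\le j<k$. Then (4.2), (4.3) and $h\le\ell_j$ give
$$|d_k|\le C_1h+C(1+2C_1)\,\varepsilon\cdot2C_1h .$$
Fix $\varepsilon$, independently of $h$, so that the right side is at most $2C_1h$. By induction this bound holds on the whole run. A run consisting of one index has error at most $ch$, whatever its $\ell_k$.

The indices $1,\dots,L$ split into at most $2c/\varepsilon+1$ runs of these two kinds. By Proposition 3.4(c), the rest of the schedule magnifies the error of each run by a bounded factor. ∎

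*Proof of Theorem 4.2.* Put $h=1/N$. By (A1) we may assume that $h$ is small. Let $[a,b)$ be a nonempty grid interval and $S$ the set of modes used on it. Since $\sigma(T)\le C$ by Proposition 3.4(c), the length of $[a,b)$ plus the variation of $x$ on it is at most $Ch$. The trajectory meets every $M_i$, $i\in S$, so $\rho_S(x(a))\le Ch$. Lemma 3.2(a) gives $p\in M_S$ within $Ch$ of all states on $[a,b)$.

Start the sorted schedule $W$ of this interval at $x(a)$. It has at most $m$ arcs, so it also stays within $Ch$ of $p$, and its jumps total at most $Ch$. Sorting does not change the integral in Lemma 4.1. Hence $r=W(x(a))-x(b^-)$ satisfies
$$|r|\le Ch,\qquad |P_S(p)r|\le Ch^2 .$$

If $b<T$, pass from $x(b^-)$ to $x(b)$ by an arc of mode $v(b)$ and duration zero, with reference point $x(b)$. Its defect is zero. It does not change the sorted trajectory, because the next interval begins with the same mode.

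These schedules satisfy the hypotheses of Proposition 4.3, since their numbers $\ell_k$ sum to at most $CNh+\operatorname{Var}(x;[0,T])\le C$. Thus $|\tilde x-x|\le Ch$ at the grid points. On each grid interval both trajectories then stay within $Ch$ of the corresponding point $p$. ∎

## 5. On the closure of the integer trajectories

Put $\mathcal F(p):=\operatorname{conv}\{F_i(p,u)\mid i\in\mathcal A(p),\ u\in\mathcal U\}$. This set is compact, and it is empty if $\mathcal A(p)$ is.

**PROBLEM 5.1 (Relaxed MIOCP).** *A* relaxed trajectory *is a right-continuous function $x$ of bounded variation on $[0,T]$, with values in a compact subset of $X$ and with $x(0^-):=x_0$, that satisfies the following conditions.*

- **(R1)** *There is no singular continuous part:*
$$x(t)=x_0+\int_0^t\dot x(r)\,dr+\sum_{0\le r\le t}\big(x(r)-x(r^-)\big).$$
- **(R2)** *Almost everywhere, $\mathcal A(x)\ne\emptyset$ and $\dot x\in\mathcal F(x)+\mathcal N_{\mathcal A(x)}(x)$.*
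- **(R3)** *For each $t$ and each $\varepsilon>0$ there is a sequence $a_0=x(t^-)$, $a_k=\Pi_{i_k}a_{k-1}$, with $L\ge0$ steps, such that $|a_L-x(t)|\le\varepsilon$ and $s(a_k)\le\varepsilon$ for $0\le k\le L$.*

*Minimize $\varphi(x(T))$ over the relaxed trajectories with $\psi(x(T))=0$.*

Condition (R3) implies $s(x(t))\le0$. It also imposes the state constraint during a jump.

**THEOREM 5.2.** *Let Assumption 2.2 hold.*

*(a) The integer trajectories have uniformly bounded variation. Every sequence $x^j$ of them with $\limsup_j\sup_ts(x^j(t))\le0$ has a subsequence that converges to a relaxed trajectory, at $T$ and at all but countably many other times.*

*(b) There is a $C$ such that, for every relaxed trajectory $x$ and every $N\ge1$, some integer trajectory $\tilde x$ with at most $mN$ arcs satisfies*
$$\|\tilde x-x\|_{L^1}+|\tilde x(T)-x(T)|\le C/N,\qquad \sup_ts(\tilde x(t))\le C/N .$$

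The trajectory $\tilde x$ satisfies the algebraic constraints of its modes exactly.

*Proof.* We use the following observation in both parts. Let $x$ be right-continuous. For each $S$, only countably many points of $\{t\mid\mathcal A(x(t))=S\}$ are isolated from the right. At every other point $t$ of this set there is a sequence $b\downarrow t$ with $x(b)\in M_S$. Along it,
$$(I-P_i(x(t)))\,(x(b)-x(t))=o(|x(b)-x(t)|),\qquad i\in S.\tag{5.1}$$

*(a) Compactness.* The variation is bounded by Proposition 3.4(c). Define $\sigma^j$ as in (4.1). By Helly's theorem we may assume that $x^j$ and $\sigma^j$ converge pointwise. Call the second limit $\sigma$. Let $x$ be the right-continuous version of the first limit, keeping its value at $T$. Then $x^j(t)\to x(t)$ at $T$ and at all continuity points of $\sigma$.

*Jumps.* Let $0<t<T$, and let $a<t<b$ be continuity points of $\sigma$. Take the schedule that leads from $x^j(a)$ to $x^j(b)$, set its durations to zero, and start it at $x(t^-)$. Apply Proposition 3.4(c) to each initial part of this schedule. Every state so obtained is within
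$$C\big(b-a+|x^j(a)-x(t^-)|\big)$$
of the corresponding state of $x^j$. Choosing $a,b$ close to $t$ and then $j$ large gives (R3). For $t=0$ use the schedule from the initial state $x_0$, and for $t=T$ take $b=T$.

*The continuous part.* Let $\mu$ be the Stieltjes measure of $\sigma$ on $(0,T)$. It dominates Lebesgue measure and the variation of the derivative measure $Dx$. Write $dt=w\,d\mu$ and $Dx=\xi\mu$. By differentiation of measures on the line, $\mu$-almost every $t$ that is not an atom satisfies
$$\frac{b-t}{\beta}\to w(t),\qquad\frac{x(b)-x(t)}{\beta}\to\xi(t)\qquad\text{as }b\downarrow t,\quad\beta:=\mu((t,b]).$$
Fix such a $t$ outside the countable exceptional set for (5.1). Put $p=x(t)$ and $S=\mathcal A(p)$. The set $S$ is nonempty because $\bigcup_iM_i$ is closed in $X$. By (5.1), $\xi(t)\in\mathcal T_S(p)$.

Let $b>t$ be a nearby continuity point of $\sigma$. For large $j$ we have $\sigma^j(b)-\sigma^j(t)\le2\beta$, and $x^j$ stays within $2\beta$ of $p$ on $[t,b]$. It therefore uses only modes from $S$ there. Lemma 4.1 gives, as $j\to\infty$,
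$$\operatorname{dist}\big(P_S(p)(x(b)-x(t)),\;(b-t)P_S(p)\mathcal F(p)\big)\le C\beta^2 .$$
Divide by $\beta$ and let $b\downarrow t$ to obtain
$$\xi(t)=P_S(p)\xi(t)\in w(t)\,P_S(p)\mathcal F(p).$$
Thus $|\xi|\le Cw$ almost everywhere off the atoms, which proves (R1). Since $w>0$ Lebesgue-almost everywhere, $\dot x=\xi/w\in P_S(p)\mathcal F(p)\subseteq\mathcal F(p)+\mathcal N_S(p)$. This is (R2).

*(b)* It suffices to approximate $x$ arbitrarily well, in the three quantities of the statement, with no bound on the number of arcs. Indeed, we can then take an approximation with errors at most $1/N$ and apply Theorem 4.2, whose constant depends only on the data. In the rest of the proof $C$ may therefore depend on $x$. Fix $\varepsilon>0$.

*Local approximation.* For almost every $t$, with $p=x(t)$ and $S=\mathcal A(p)$, (5.1) gives $\dot x(t)\in\mathcal T_S(p)$. By (R2),
$$\dot x(t)=P_S(p)\sum_{l=1}^{L}\alpha_lF_{i_l}(p,u_l)$$
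for a convex combination with $i_l\in S$. Let $W_\tau$ consist of the arcs $(i_l,\alpha_l\tau,u_l)$, followed by $R$ passes through $S$ with duration zero. If $Q$ is the product of the $P_i(p)$ in one pass, then
$$W_\tau(p)=p+\tau Q^R\zeta+o(\tau),\qquad \zeta=\sum_l\alpha_lP_{i_L}(p)\cdots P_{i_{l+1}}(p)F_{i_l}(p,u_l).$$
By Lemma 3.1, $Q^R\zeta\to P_S(p)\zeta=\dot x(t)$. Fix $R$ large. For all small $\tau$ we then have
$$|W_\tau(x(t))-x(t+\tau)|\le\varepsilon\tau,$$
and all visited states are within $\varepsilon$ of $x(t)$. Call such intervals $[t,t+\tau]$ *good*.

*Concatenation.* Choose a finite set $D\supseteq\{0,T\}$ such that the jumps of $x$ outside $D$ total at most $\varepsilon$, and such that each component of $[0,T]\setminus D$ has length and $x$-variation at most $\varepsilon$. Vitali's covering theorem gives finitely many disjoint good intervals that avoid $D$ and whose complement $E$ satisfies $\int_E(1+|\dot x|)\,dt\le\varepsilon$. We use three kinds of pieces.

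- On a good interval we use $W_\tau$.
- At each point of $D$ we use the reinitializations from (R3), with tolerance $\varepsilon/|D|$.
- On each remaining interval, with left end $a$, we use one arc with a mode from $\mathcal A(x(a))$. This set is nonempty by (R2) and right-continuity.

Start each piece at the corresponding value of $x$, taking left limits before the points of $D$. The defects at the ends of the pieces total at most $\varepsilon T$ for the first kind and $\varepsilon$ for the second. For the third kind they total at most $C\varepsilon$ by (R1). The pieces stay within $C\varepsilon$ of $x(t)$ for $t\notin D$, and all their states satisfy $s\le C\varepsilon$.

By Proposition 3.4(c), concatenating the pieces from $x_0$ changes every visited state by at most $C$ times the sum of the defects. Finally, give all arcs of duration zero a small positive duration, at the expense of one other arc. The schedule is finite, so this changes the three quantities arbitrarily little. All errors are at most $C\varepsilon$. ∎

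Let $J^*$ be the optimal value of Problem 5.1. Let $J(N,\varepsilon)$ be the infimum of $\varphi(x(T))$ over integer controls with at most $N$ arcs, $s(x(t))\le\varepsilon$ and $|\psi(x(T))|\le\varepsilon$. We use $\inf\emptyset=+\infty$.

**COROLLARY 5.3.** *Let Assumption 2.2 hold. Problem 5.1 has a minimizer if it is feasible, and*
$$J^*=\lim_{\varepsilon\downarrow0}J(\infty,\varepsilon),\qquad J(mN,C/N)\le J^*+C/N .$$
*Without state and terminal constraints, $J^*$ is the optimal value of Problem 2.1 and*
$$0\le J(N,0)-J^*\le C/N .$$

*Proof.* Theorem 5.2(b) gives the estimate for $J(mN,C/N)$, so the limit is at most $J^*$. If the limit is finite, apply Theorem 5.2(a) to almost optimal controls for tolerances tending to zero. This gives a feasible relaxed trajectory whose value is the limit. The remaining claims follow. ∎

We now write the relaxation as a DAE. Consider the Hessenberg system
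$$\dot x=f_v(x,u)+B_v(x)y,\qquad0=g_v(x),$$
with $g_i'B_i$ invertible and $\ker P_i=\operatorname{im}B_i$ on $M_i=g_i^{-1}(0)$. Examples 2.3(b) and (c) have this form. Let the sets $f_i(x,\mathcal U)$ be convex. Since $F_i-f_i\in\operatorname{im}B_i$, condition (R2) reads
$$\begin{aligned}
\dot x&=\sum_{i=1}^m\alpha_if_i(x,u_i)+\sum_{i=1}^mB_i(x)y_i,\\
0&=\alpha_i\,g_i(x),\qquad 0=y_i\,g_i(x)^\top,\qquad i=1,\dots,m,\\
1&=\sum_{i=1}^m\alpha_i,\qquad\alpha_i\ge0,\qquad u_i\in\mathcal U .
\end{aligned}\tag{5.2}$$
Without convexity one uses $n+1$ weights and controls for each mode. A mode with $\alpha_i=0$ may still exert its constraint force, provided that its constraint holds. Together with (R1) and (R3), system (5.2) answers the first question of [7] for this class.

A relaxed solution without jumps can be rounded directly on an equidistant grid.

**COROLLARY 5.4.** *Let Assumption 2.2 hold, and let $x$ be a continuous relaxed trajectory with $x(0)=x_0$. Suppose that, almost everywhere,*
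$$\chi:=\dot x-\sum_i\alpha_iF_i(x,u_i)\in\mathcal N_{\mathcal A(x)}(x),$$
*with Borel controls $u_i$ and measurable convex weights $\alpha_i$ that vanish for $i\notin\mathcal A(x)$. Divide $[0,T]$ into $N$ equal intervals $\mathcal I_k$. On $\mathcal I_k$, run each mode of $S_k:=\bigcup_{t\in\mathcal I_k}\mathcal A(x(t))$ once, in any order, for the time $\int_{\mathcal I_k}\alpha_i\,dt$, and use $u_i$ reparametrized by $d\tau=\alpha_i\,dt$. Arcs of duration zero are kept. The trajectory of this schedule is uniformly within $C/N$ of $x$.*

*Proof.* Put $h=1/N$, which we may assume small. By Theorem 5.2(b), $x$ lies in a compact set that depends only on the data. By (5.1), $\dot x=P_{\mathcal A(x)}(x)\sum_i\alpha_iF_i(x,u_i)$, so $\dot x$ and $\chi$ are bounded. Lemma 3.2(a) gives $p_k\in M_{S_k}$ within $Ch$ of all states on $\mathcal I_k$.

For a unit vector $\lambda$, the vector $P_{S_k}(p_k)^\top\lambda$ is fixed by all $P_i(p_k)^\top$, $i\in S_k$. By Lemma 3.2(b) it is within $Ch$ of $\mathcal N_{\mathcal A(x(t))}(x(t))^\perp$ for $t\in\mathcal I_k$. Hence $|P_{S_k}(p_k)\chi|\le Ch$ on $\mathcal I_k$. After multiplication by $P_{S_k}(p_k)$, the increment of $x$ over $\mathcal I_k$ therefore agrees with $\int_{\mathcal I_k}\sum_i\alpha_iF_i(p_k,u_i)\,dt$ up to $Ch^2$. By Lemma 4.1 the same holds for the rounded schedule started at the same point. Now apply Proposition 4.3 as in the proof of Theorem 4.2. ∎

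## 6. Sharpness and limits of the theory

**Example 6.1 (The order is sharp).** Two shafts with speeds $\omega_1,\omega_2$ start at rest. In mode 1 the clutch is open and the first shaft is driven. In mode 2 the clutch is closed and the drive is off:
$$\text{mode 1: }\ \dot\omega_1=1,\ \ \dot\omega_2=0;\qquad\text{mode 2: }\ \dot\omega_1=-y,\ \ \dot\omega_2=y,\ \ 0=\omega_2-\omega_1 .$$
We minimize $-\phi(T)$, where $\dot\phi=\omega_2$ and $\phi(0)=0$. This is Example 2.3(b) with $H=|x|^2/2$.

Let $\vartheta(t)$ be the time spent in mode 2, and let $d=\omega_1-\omega_2\ge0$. Then $2\omega_2=t-\vartheta-d$. On every arc, $\vartheta+d$ is at least the time elapsed since the arc began. With at most $N$ arcs of durations $\tau_k$,
$$-\phi(T)+\frac{T^2}4=\frac12\int_0^T(\vartheta+d)\,dt\ge\frac14\sum_k\tau_k^2\ge\frac{T^2}{4N}.$$
System (5.2) attains $-T^2/4$ with $\alpha_1=1$, $\alpha_2=0$ and $y_2=1/2$. Hence $J^*=-T^2/4$ and $J(N,0)-J^*\ge T^2/(4N)$.

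The optimal clutch has weight zero and transmits half the torque. Convexifying the index-reduced ODEs would give $\dot\omega_2=0$ and the value 0, which is not a lower bound. ∎

**Example 6.2 ((A3) cannot be dropped).** Let $x=(q,a,b)$ and $\mathcal U=[0,1]$. Let $\Pi_1$ and $\Pi_2$ keep $q$ and project $(a,b)$ orthogonally onto the lines spanned by $(1,0)$ and $(1,q^2)$. Put $F_1=(u,0,0)$ and $F_2=(u,0,2qau)$. Condition (A1) holds, and so does (A2) with $H=a^2+b^2$. At common points of $M_1$ and $M_2$ we have $q=0$ or $a=b=0$, and both derivatives are orthogonal projectors. Thus (A4) holds.

Start at $x_0=(0,1,0)$, raise $q$ to $\varepsilon$, and then alternate the modes sufficiently often within a further time $\varepsilon$, with $u=0$ from then on. As $\varepsilon\to0$ these trajectories tend to 0 on $(0,T]$. The limit is not a relaxed trajectory, because (R3) allows no jump from $x_0\in M_1\cap M_2$. ∎

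For homogeneous linear DAEs, our hypothesis describes exactly when the relaxation theorem holds.

**THEOREM 6.3.** *Consider $E_v\dot x=A_vx$ with regular pairs of arbitrary index, and let $s\equiv0$. Assertions (a) and (b) of Theorem 5.2 hold for every $x_0$ if and only if the consistency projectors are CP.*

*Proof.* Let the projectors be CP. Then (A3) and (A4) are clear. The norm in (3.1) satisfies (A2) and grows at most exponentially along trajectories, which gives (A1).

Conversely, assume (a) and (b). Let all durations of an integer control except the last tend to zero. The variation bound in (a) shows that the paths of the projectors from a fixed $x_0$ have bounded length. Applying this to a basis shows that the family has finite length.

If it is not CP, Lemma 3.1 gives $S$ and $0\ne\xi\in\mathcal T_S\cap\mathcal N_S$. Since $\mathcal T_S+\mathcal N_S=\mathbb R^n$, there is a linear map $\Gamma$ into $\mathcal T_S$ with $\operatorname{im}(I-\Gamma)\subseteq\mathcal N_S$. For $i\in S$, the solution of
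$$\dot x=\Gamma D_ix+\xi,\qquad x(0)=0,$$
stays in $\mathcal T_S$ and is a nonzero relaxed trajectory. All integer trajectories from 0 vanish, which contradicts (b). ∎

One might hope for a different relaxation when the products of the projectors are merely bounded. The last theorem limits what any such relaxation can achieve. For column-stochastic matrices $A_1,A_2$, consider the index-two system with state $(z,z')$ and three modes:
$$\begin{aligned}
&\text{mode }j=1,2:&&\dot z=-y,&&\dot z'=A_jy,&&0=z,\\
&\text{mode }3:&&\dot z=y,&&\dot z'=-y,&&0=z'.
\end{aligned}\tag{6.1}$$
The reduced vector fields vanish. The consistency projectors
$$\Pi_j(z,z')=(0,z'+A_jz),\qquad\Pi_3(z,z')=(z+z',0)$$
are nonexpansive in the $\ell^1$ norm.

We use the following theorem of Condon and Lipton [4], in the form given in [16, Theorem 1 and the remark after it]. Let two rational stochastic matrices and standard unit vectors $\pi,e$ be given. Suppose that the supremum of $e^\top A_{j_k}\cdots A_{j_1}\pi$ over all finite products is either at least $7/8$ or at most $1/8$. It is undecidable which case holds.

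**THEOREM 6.4.** *Consider Problem 2.1 for the systems (6.1), with affine objective and without state or terminal constraints.*

*(a) No algorithm computes, for all rational instances, the optimal value to within $1/4$. No algorithm produces, for all rational instances, a sequence of lower bounds converging to the optimal value.*

*(b) For each $\gamma>0$ there are an instance and $c>0$ with $J(N,0)-J(\infty,0)\ge cN^{-\gamma}$ for all $N$.*

*Proof.* Start at $(\pi,0)$. One of the two components of the state is always zero. The possible final values of $z+z'$ are exactly the vectors $A_{j_k}\cdots A_{j_1}\pi$, and $N$ arcs give at most $N$ factors.

With the objective $-e^\top(z+z')$, the first claim of (a) follows from the cited theorem. Enumerating the products gives convergent upper bounds. Convergent lower bounds would therefore give the value to any accuracy, which proves the second claim.

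For (b) we adapt an idea from the theory of probabilistic automata, compare [8]. Put $q_1=1/2$ and $q_2=2^{-1-\gamma}$. Take two triples $(a_l,b_l,c_l)$, $l=1,2$, each starting at $(1,0,0)$, and let
$$A_1:(a_l,b_l,c_l)\mapsto(q_la_l,\ b_l+(1-q_l)a_l,\ c_l),\qquad A_2:(a_l,b_l,c_l)\mapsto(b_l,\ 0,\ c_l+a_l).$$
If $A_2$ is used $R$ times, and its $r$th use is directly preceded by exactly $n_r$ uses of $A_1$, then
$$c_l=1-\prod_{r=1}^R(1-q_l^{n_r}).$$
We minimize $1-c_1+c_2\ge0$. Taking $n_r=k$ and $R=\lceil2^{k(1+\gamma/2)}\rceil$ with $k\to\infty$ shows that the infimum is 0.

Now let $R\le N$. If $c_1<1/2$, the objective exceeds $1/2$. Otherwise $\sum_rq_1^{n_r}\ge1/2$, and Jensen's inequality gives $\sum_rq_2^{n_r}\ge2^{-1-\gamma}N^{-\gamma}$. Hence $c_2\ge1-\exp(-2^{-1-\gamma}N^{-\gamma})\ge cN^{-\gamma}$. ∎

## 7. Summary

We extended outer convexification and rounding to DAEs of arbitrary index with mode-dependent constraints and state jumps, under Assumption 2.2. The relaxed problem consists exactly of the limits of integer trajectories, and $N$ switches approximate its value and constraints to the sharp order $1/N$. Modes of weight zero may exert constraint forces, so the rounding keeps them. For homogeneous linear DAEs the relaxation theorem holds precisely when all left- and right-infinite products of the consistency projectors converge. For general linear DAEs of index two, convergent lower bounds cannot be computed. Explicit constants, and numerical methods for relaxed solutions with jumps, remain open.
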